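\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\ad}{\operatorname{ad}}

\title{The optimal small time order of finite dimensional approximations to the Zakai equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Lanconelli and Scorolli approximated the solution of the Zakai equation at a small time $T$, with error $O(T)$, by a function of one statistic: the increment of the scalar observation. We study how far the order can be raised with $m$ statistics. These may be arbitrary nonlinear functionals of the observed path, provided they are bounded in probability and enter through a function that is locally Lipschitz, uniformly in time and space. Under the original hypotheses nothing is gained in general: for one explicit model the best order is one for every $m$. For a generic smooth model with uniformly elliptic signal in $\R^d$, the best order grows like $(\log m)^{1+1/d}$, and for $d=1$ it is asymptotic to $\frac{3}{8\pi^2}\log^2m$. Among smooth functions of statistics that vanish at a polynomial rate as $T\to0$, we compute the best order exactly, for every $m$ and every smooth uniformly elliptic model, and attain it by a recursive filter. The proofs reduce the problem to the growth of the estimation algebra.
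\end{abstract}

Key words and phrases: nonlinear filtering, Zakai equation, lower error bounds, estimation algebra, partitions.

AMS 2020 classification: 60G35, 60H15, 93E11, 17B65.

\section{Introduction and statement of the main results}

This paper is about the limits of small time approximation for the Zakai equation
\begin{align}\label{zakai}
u(t,x)=u_0(x)+\int_0^t\mathcal{L}^{\star}u(s,x)ds+\int_0^th(x)u(s,x)dY_s,\quad t\in[0,1],\ x\in\R^d.
\end{align}
Its ingredients are the following:
\begin{itemize}
\item $\mathcal{L}^{\star}f=\frac12\sum_{i,j}\partial_i\partial_j(a_{ij}f)-\sum_i\partial_i(b_if)$, with $a=\sigma\sigma^{\top}$, is the Fokker-Planck operator of the \emph{signal} $dX_t=b(X_t)dt+\sigma(X_t)dB_t$, and $u_0$ is the density of $X_0$;
\item $Y_t=\int_0^th(X_s)ds+W_t$ is the scalar \emph{observation}, where $X_0$ and the Brownian motions $B$ and $W$ are independent.
\end{itemize}
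After normalization, $u(t,\cdot)$ is the conditional density of $X_t$ given the observed path \cite{Zakai,BC}. We work under the usual equivalent measure $\mathbb{P}_1$ which makes $Y$ a Brownian motion, and write $\|\cdot\|_q$ for the norm of $L^q(\mathbb{P}_1)$. A ball $\B=\{|x|\le K\}$, $K>0$, is fixed throughout.

Lanconelli and Scorolli \cite{LS} assume that $a$ is uniformly elliptic, that $a$ and $b$ are bounded with three bounded derivatives, that $u_0$ is bounded, and that $h$ is bounded and Lipschitz. They prove that, for all $q\ge1$,
\begin{align}\label{LS}
\sup_{x\in\B}\Big\|u(T,x)-e^{Y_T^2/(2T)}v(T,x,Y_T)\Big\|_q=O(T),
\end{align}
where $v$ is the Feynman-Kac solution of the Kolmogorov equation $\partial_tv=\mathcal{L}^{\star}v-h\partial_yv$ with initial value $u_0(x)e^{-y^2/(2T)}$. Thus one number extracted from the observation describes the whole filtering density to order one. We ask which order can be reached with $m$ numbers, chosen in the best possible way.

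Many constructions give upper bounds on the error: Wiener chaos expansions \cite{LMR}, higher order time discretizations \cite{CO}, projections on a prescribed manifold that are optimal in small time \cite{ABR} and, for small signal noise, finite dimensional recursions of any fixed order \cite{Kurisaki}. The classical lower bounds for strong approximation \cite{CC,MG} concern point values of the driving path and do not apply to nonlinear statistics. Such statistics are the subject of the theory of the \emph{estimation algebra} \cite{BrC,HM}, which shows that exact finite dimensional filters usually do not exist \cite{HMS,CM}; see also \cite{KSY}. These theorems give no rates. For quantum filters, \cite{Emerson} bounds from below the error in the linearized response along one record.

To our knowledge, the best small time order available in a given dimension has not been determined before. We use the following class of competitors.

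\begin{definition}\label{def}
An \emph{approximation with $m$ statistics} is a random field $F(T,x,\xi_T)$, $0<T<1$, $x\in\B$, where $\{\xi_T\}$ is a tight family of random vectors in $\R^m$ and the deterministic functions $F(T,x,\cdot)$ are Lipschitz on bounded sets, uniformly in $(T,x)$.

It is \emph{regular} if, in addition, the functions $F(T,x,\cdot)$ are smooth, each derivative being bounded on bounded sets uniformly in $(T,x)$, and $T^{-\varepsilon}\xi_T\to0$ in probability as $T\to0$, for some $\varepsilon>0$.

It has \emph{order} $r$ if
\begin{align*}
\mathcal{E}(T):=\sup_{x\in\B}\|u(T,x)-F(T,x,\xi_T)\|_1=O(T^r),\quad T\to0.
\end{align*}
We denote by $\bar r(m)$ the supremum of the orders of all approximations with $m$ statistics, and by $r(m)\le\bar r(m)$ the supremum over the regular ones.
\end{definition}

Both $F$ and $\xi_T$ may depend on the model, and $\xi_T$ need not be linear, continuous or recursively computable. Some condition on $F$ is unavoidable, since a Borel injection stores the entire path in a single number in $[0,1]$.

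The approximation in \eqref{LS} is regular with $m=1$. Indeed, by \cite[Section 2]{LS} its function $F(T,x,y)$ is an average of terms $\varpi e^{y\bar h-T\bar h^2/2}$, with $\varpi$ and $\bar h$ uniformly bounded. Our first result shows that, under the hypotheses of \cite{LS}, no finite number of statistics improves its order.

\begin{theorem}\label{barrier}
Let $b=0$, let $\sigma$ be the identity matrix, let $u_0$ be the standard Gaussian density, and let $h(x)=\min\{|x_1|,1\}$. Then
\begin{align*}
r(m)=\bar r(m)=1\quad\mbox{for every }m\ge1.
\end{align*}
Moreover, every regular approximation satisfies $\liminf_{T\to0}\mathcal{E}(T)/T>0$.
\end{theorem}

Smoothness removes this barrier.

\begin{assumption}\label{smooth}
The functions $a,b,h$ are smooth and bounded with all derivatives bounded, $a$ is uniformly elliptic, and $u_0$ is a probability density in the Schwartz class.
\end{assumption}

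We call such a quadruple $(a,b,h,u_0)$ a \emph{smooth model}. The set of smooth models carries the $C_b^{\infty}$ topology on $a,b,h$ and the Schwartz topology on $u_0$. Put
\begin{align*}
A_0:=\mathcal{L}^{\star}-\tfrac12h^2,\qquad A_1:=\mbox{multiplication by }h.
\end{align*}
A \emph{bracket} is a formal iterated commutator of $A_0$ and $A_1$, single letters included. Its \emph{weight} is found by counting $2$ for each $A_0$ and $1$ for each $A_1$. Let $\mathfrak{g}_k$ be the space of operators spanned by the brackets of weight at most $k$ in which $A_1$ occurs, and set
\begin{align*}
E_k:=\{(\Gamma u_0)|_{\B}:\Gamma\in\mathfrak{g}_k\},\qquad n_k:=\dim E_k.
\end{align*}

\begin{theorem}\label{exact}
Suppose that Assumption \ref{smooth} holds, and let $k\ge1$.
\begin{enumerate}[label=(\roman*)]
\item There is a regular approximation with $n_k$ statistics, which solve a stochastic differential equation driven by $Y$, such that for all $q\ge1$
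\begin{align*}
\sup_{x\in\B}\|u(T,x)-F(T,x,\xi_T)\|_q=O(T^{(k+1)/2}).
\end{align*}
\item Every regular approximation with $m<n_k$ statistics satisfies
\begin{align*}
\liminf_{T\to0}T^{-k/2}\mathcal{E}(T)>0.
\end{align*}
\item No approximation with $m<n_k/(k+1)$ statistics has order $(k+1)/2$.
\end{enumerate}
Consequently, with the convention $\inf\emptyset=\infty$,
\begin{align}\label{formula}
r(m)=\tfrac12\inf\{k:n_k>m\},\quad m\ge1.
\end{align}
\end{theorem}

Our main result describes the growth of the best order.

\begin{theorem}\label{growth}
There are constants $0<c_d\le C_d<\infty$ with the following properties. Every smooth model on $\R^d$ satisfies
\begin{align*}
\liminf_{m\to\infty}\frac{r(m)}{(\log m)^{1+1/d}}\ge c_d,
\end{align*}
and every model in a dense $G_{\delta}$ set of smooth models satisfies
\begin{align*}
\limsup_{m\to\infty}\frac{\bar r(m)}{(\log m)^{1+1/d}}\le C_d.
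\end{align*}
For $d=1$ one can take $c_1=C_1=3/(8\pi^2)$. Thus a generic smooth model on the line has
\begin{align*}
r(m)\sim\bar r(m)\sim\frac{3}{8\pi^2}\log^2m.
\end{align*}
\end{theorem}

In all these statements $T$ tends to zero with $m$ fixed, and the constants in the error bounds depend on $m$. We do not identify a sharp constant for $d\ge2$.

\begin{remark}
Since $[A_1,[A_1,[A_1,A_0]]]=0$, the numbers $n_1,\dots,n_6$ are at most $1,1,2,3,4,5$. Hence every smooth model has $r(m)\ge1+m/2$ for $m\le5$. The terms of weight at most two in the expansion \eqref{taylor u} below are functions of $Y_T$, and the approximation in \eqref{LS} equals $\mathbb{E}_1[u(T,x)|Y_T]$, as noted in \cite{LS}. It therefore has order $3/2$ for smooth models. By \eqref{formula}, this is optimal among regular approximations with one statistic whenever $hu_0$ and $[\mathcal{L}^{\star},h]u_0$ are linearly independent on $\B$.
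\end{remark}

\begin{remark}
The picture behind Theorems \ref{exact} and \ref{growth} is this. In time $T$, a bracket $\Gamma$ of weight $k$ moves the filter by a random amount of size $T^{k/2}$ in the direction $\Gamma u_0$, and each independent direction uses up one statistic. The number of formal brackets is exponential in $k$, as is the growth of the dimension-free Lie algebra of a kinetic and a potential energy \cite{MM}. In a fixed dimension, however, brackets are built from products of derivatives of finitely many functions, and such products are counted by partitions. This mechanism is known for the Lie algebra of two generic vector fields on the line \cite{KKM}. The main task is to show that brackets produce as many directions as this count allows. We do so by perturbing the cubic sensor, whose estimation algebra is the full Weyl algebra \cite{HM}.

Several other tools are borrowed. Section \ref{sec exact} uses Wei-Norman coordinates \cite{WN} and the nilpotent approximation of control theory \cite{Hermes,Bellaiche}; the number $n_k$ is a weighted, truncated analogue of the Lie rank of \cite{Fliess}. The covering argument in Lemma \ref{obstruction}(b) is the usual one for Lipschitz widths \cite{PW}.
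\end{remark}

\section{Proof of Theorem \ref{barrier}}

We write $R_T=O_P(T^s)$ if $T^{-s}R_T$ is bounded in probability as $T\to0$, and $R_T=o_P(T^s)$ if it tends to zero in probability. By the Feynman-Kac representation of $u$ recalled in \cite[Section 2]{LS}, $\|u(T,x)\|_1$ is bounded in $(T,x)$ for all the models we consider. Every lower error bound in this paper comes from the next lemma.

\begin{lemma}\label{obstruction}
Let $n\ge1$ and $s>0$. For small $T$, let $x^1(T),\dots,x^n(T)\in\B$ and put $\mathbf{u}_T:=(u(T,x^i(T)))_{i\le n}$. Let $\Lambda_T:\R^n\to\R^n$ be polynomial maps of bounded degree whose Lipschitz constants on each bounded set are $O(T^{-s})$. Assume that
\begin{align}\label{normal form}
\Lambda_T(\mathbf{u}_T)=\zeta_T+O_P(\sqrt T),
\end{align}
where all the $\zeta_T$ have the same absolutely continuous law $\mu$. Consider an approximation with $m$ statistics.
\begin{enumerate}[label=(\alph*)]
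\item If it is regular and $m<n$, then $\liminf_{T\to0}T^{-s}\mathcal{E}(T)>0$.
\item If it has order $s+\delta$, where $0<\delta\le1/2$, then $m(s+\delta)\ge n\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\mathbf{F}_T:=(F(T,x^i(T),\cdot))_{i\le n}$, and note that the vectors $\mathbf{u}_T$ are tight.

(a) Suppose that $\mathcal{E}(T)=o(T^s)$ along a sequence $T\to0$, to which we restrict attention. Choose $D$ with $\varepsilon(D+1)>s$, and let $P_T$ be the Taylor polynomial of degree $D$ of $\mathbf{F}_T$ at the origin. Regularity gives $P_T(\xi_T)=\mathbf{u}_T+o_P(T^s)$. So the polynomial maps $S_T:=\Lambda_T\circ P_T:\R^m\to\R^n$ have degree at most some fixed $D_1$ and satisfy
\begin{align*}
S_T(\xi_T)=\zeta_T+o_P(1).
\end{align*}
Since $m<n$, there is an $N$ with $\binom{N+n}{n}>\binom{ND_1+m}{m}$. By comparison of dimensions, there is a polynomial $Q_T$ on $\R^n$ of degree at most $N$, whose coefficient vector has norm one, such that $Q_T\circ S_T=0$. Along a subsequence, $Q_T$ converges to a polynomial $Q\ne0$. Then
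\begin{align*}
Q(\zeta_T)=Q(\zeta_T)-Q_T(S_T(\xi_T))\longrightarrow0
\end{align*}
in probability. Hence $\mu$ is carried by the Lebesgue null set $\{Q=0\}$, a contradiction.

(b) Choose $R$ with $\mathbb{P}_1(|\xi_T|\le R)\ge3/4$ for all $T$. Take a $T^{s+\delta}$-net $\mathcal{N}_T$ of the ball of radius $R$ in $\R^m$ with $O(T^{-m(s+\delta)})$ points, and let $\eta_T$ be a point of the net nearest to $\xi_T$. On $\{|\xi_T|\le R\}$ we have $\mathbf{F}_T(\eta_T)=\mathbf{u}_T+O_P(T^{s+\delta})$, and therefore
\begin{align*}
\Lambda_T(\mathbf{F}_T(\eta_T))=\zeta_T+O_P(T^{\delta}).
\end{align*}
Thus, for some $C$ and all small $T$, the balls of radius $CT^{\delta}$ centred at the points of $\Lambda_T(\mathbf{F}_T(\mathcal{N}_T))$ have a union of $\mu$-measure at least $1/2$. By absolute continuity, the volume of this union stays away from zero. That volume is $O(T^{n\delta-m(s+\delta)})$, which proves the claim.
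\end{proof}

For the model of Theorem \ref{barrier}, the Feynman-Kac representation reads
\begin{align*}
u(T,x)=\hat{\mathbb{E}}\Big[u_0(x+\hat B_T)\,e^{\int_0^Tf(t)dY_t-\frac12|f|_2^2}\Big],\qquad f(t):=h(x+\hat B_{T-t}).
\end{align*}
Here $\hat B$ is an auxiliary Brownian motion and $|\cdot|_2$ is the norm of $L^2([0,T])$. As $|f|_2\le1$, we have
\begin{align*}
\Big\|e^{\int_0^TfdY-\frac12|f|_2^2}-1-\int_0^TfdY\Big\|_2=\big(e^{|f|_2^2}-1-|f|_2^2\big)^{1/2}\le|f|_2^2.
\end{align*}
Fix any $n$ and take $x=x^i(T):=(i\sqrt T,0,\dots,0)$, $1\le i\le n$. These points lie in $\B$ for small $T$, and at each of them $\hat{\mathbb{E}}|f|_2^2\le(n^2+1)T^2$. Minkowski's inequality gives
\begin{align*}
u(T,x)=\mathbb{E}_1[u(T,x)]+\int_0^T\hat{\mathbb{E}}\big[u_0(x+\hat B_T)f(t)\big]dY_t+O_P(T^2).
\end{align*}
The function $u_0$ is bounded and Lipschitz, and $0\le|y|-\min\{|y|,1\}\le y^2$. Hence, uniformly in $t\le T$,
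\begin{align*}
\hat{\mathbb{E}}\big[u_0(x+\hat B_T)f(t)\big]=u_0(0)\sqrt T\,g_i(1-t/T)+O(T),\qquad g_i(\tau):=\hat{\mathbb{E}}|i+\hat B^1_{\tau}|.
\end{align*}
It follows that \eqref{normal form} holds with $s=1$ and
\begin{align*}
\Lambda_T(y):=\frac{y-\mathbb{E}_1[\mathbf{u}_T]}{T},\qquad\zeta_T^i:=\frac{u_0(0)}{\sqrt T}\int_0^Tg_i(1-t/T)dY_t.
\end{align*}
The vector $\zeta_T$ is centred Gaussian with covariances $u_0(0)^2\int_0^1g_ig_j\,d\tau$. The derivatives $g_i'(\tau)=(2\pi\tau)^{-1/2}e^{-i^2/(2\tau)}$ are linearly independent, so the covariance matrix is invertible.

Lemma \ref{obstruction} thus applies for every $n$. Part (a) gives the last assertion of the theorem, and part (b) with $n\to\infty$ gives $\bar r(m)\le1$. The model satisfies the hypotheses of \cite{LS}, so $r(m)\ge1$ by \eqref{LS}. \qed

\section{Proof of Theorem \ref{exact}}\label{sec exact}

Fix $k$ and put $n:=n_k$. Choose brackets $\Gamma_1,\dots,\Gamma_n$ containing $A_1$, of weights $w_1,\dots,w_n\le k$, such that for every $l\le k$ the functions $\Gamma_ju_0$ with $w_j\le l$ form a basis of $E_l$. We also put $\Gamma_0:=A_0$ and $w_0:=2$.

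We use formal power series in $z=(z_0,\dots,z_n)$ with coefficients in $C^{\infty}(\B)$; the variable $z_0$ will be time. The monomial $z^{\alpha}$ has weight $w\cdot\alpha$, and $\mathcal{O}_l$ denotes the series whose monomials all have weight at least $l$. Define
\begin{align*}
G(z):=e^{z_0\Gamma_0}e^{z_1\Gamma_1}\cdots e^{z_n\Gamma_n},\qquad\Phi(z):=G(z)u_0.
\end{align*}
With $V_0:=\partial_{z_0}$ we have $A_0\Phi=V_0\Phi$. The operator $A_1$ has an approximate counterpart.

\begin{lemma}\label{field}
There is a polynomial vector field $V_1=\sum_{j=1}^nV^j(z)\partial_{z_j}$ such that every monomial of $V^j$ has weight at least $w_j-1$, and $A_1\Phi-V_1\Phi\in\mathcal{O}_k$.
\end{lemma}

\begin{proof}
Let $\mathcal{M}_c$ consist of the series in which the coefficient of $z^{\alpha}$ belongs to $E_{c+w\cdot\alpha}$ for all $\alpha$. For $j\ge1$,
\begin{align*}
\Theta_j:=G^{-1}\partial_{z_j}\Phi=\big(e^{-z_n\ad\Gamma_n}\cdots e^{-z_{j+1}\ad\Gamma_{j+1}}\Gamma_j\big)u_0
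\end{align*}
lies in $\mathcal{M}_{w_j}$ and has constant term $\Gamma_ju_0$. In the same way,
\begin{align*}
R_0:=G^{-1}A_1\Phi=\big(e^{-z_n\ad\Gamma_n}\cdots e^{-z_0\ad\Gamma_0}A_1\big)u_0\in\mathcal{M}_1.
\end{align*}
Suppose that $R_l\in\mathcal{M}_1\cap\mathcal{O}_l$, with $l<k$. If $w\cdot\alpha=l$, the coefficient of $z^{\alpha}$ in $R_l$ lies in $E_{l+1}$. So it equals $\sum_j\lambda_{\alpha j}\Gamma_ju_0$, where the sum runs over $j\ge1$ with $w_j\le l+1$. For these indices $z^{\alpha}\Theta_j\in\mathcal{M}_1$. Hence
\begin{align*}
R_{l+1}:=R_l-\sum_{w\cdot\alpha=l}\sum_j\lambda_{\alpha j}z^{\alpha}\Theta_j\in\mathcal{M}_1\cap\mathcal{O}_{l+1}.
\end{align*}
Set $V^j:=\sum_{\alpha}\lambda_{\alpha j}z^{\alpha}$, collecting the terms from $l=0,\dots,k-1$. Then $A_1\Phi-V_1\Phi=GR_k\in\mathcal{O}_k$.
\end{proof}

For a word $I=(i_1,\dots,i_p)\in\{0,1\}^p$, let $|I|:=\sum_l(2-i_l)$. The operators $A_i$ act on $x$, so they commute with $V_0,V_1$ and preserve each $\mathcal{O}_l$. The field $V_i$ lowers weights by at most $2-i$. Induction on $p$ therefore gives
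\begin{align*}
A_{i_p}\cdots A_{i_1}\Phi-V_{i_1}\cdots V_{i_p}\Phi\in\mathcal{O}_{k+1-|I|}.
\end{align*}
Let $\Phi_k$ be the polynomial formed by the terms of $\Phi$ of weight at most $k$. Taking constant terms, we obtain
\begin{align}\label{words}
A_{i_p}\cdots A_{i_1}u_0=(V_{i_1}\cdots V_{i_p}\Phi_k)(0),\quad|I|\le k.
\end{align}
By linearity, \eqref{words} remains true when $A_i,V_i$ are replaced by
\begin{align*}
\tilde A_0:=A_0+\tfrac12A_1^2=\mathcal{L}^{\star},\quad\tilde A_1:=A_1,\quad\tilde V_0:=V_0+\tfrac12V_1^2,\quad\tilde V_1:=V_1.
\end{align*}

We can now prove (i). Take $\vartheta\in C_c^{\infty}(\R^n)$ equal to one near the origin, and define
\begin{align*}
d\xi_t^j=\vartheta(\xi_t)V^j(t,\xi_t)\circ dY_t,\quad\xi_0=0,\qquad F(T,x,\xi):=\Phi_k(T,\xi)(x).
\end{align*}
The process $\xi$ is bounded and $\|\xi_T\|_q=O(\sqrt T)$, so this approximation is regular.

Under Assumption \ref{smooth}, the solution of \eqref{zakai} is smooth in $x$, and $\sup_{t,x}\|\partial^{\beta}u(t,x)\|_q<\infty$ for all $\beta$ and $q$. This is the standard Sobolev regularity theory of \cite{KR} and \cite[Chapter 4]{RL}, combined with Sobolev's embedding. Put $Y_t^0:=t$, $Y^1:=Y$, and introduce the iterated It\^o integrals
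\begin{align*}
J_I(T):=\int_{0<t_1<\dots<t_p<T}dY^{i_1}_{t_1}\cdots dY^{i_p}_{t_p}.
\end{align*}
Iterating \eqref{zakai} and It\^o's formula, as in \cite[Chapter 5]{KP}, we find
\begin{align}
u(T,x)&=\sum_{|I|\le k}J_I(T)\,\tilde A_{i_p}\cdots\tilde A_{i_1}u_0(x)+O(T^{(k+1)/2}),\label{taylor u}\\
\varphi(T,\xi_T)&=\sum_{|I|\le l}J_I(T)\,(\tilde V_{i_1}\cdots\tilde V_{i_p}\varphi)(0)+O(T^{(l+1)/2})\label{taylor xi}
\end{align}
in $L^q$, for every smooth $\varphi$ and every $l$. Indeed, each remainder is a finite sum of iterated integrals of higher weight, with integrands bounded in $L^q$. For $q\ge2$, an integration in $dt$ contributes a factor $T$, and an integration in $dY$ contributes $C\sqrt T$ by the Burkholder-Davis-Gundy inequality. For $l=k$ and $\varphi=\Phi_k(\cdot)(x)$, the bounds are uniform in $x\in\B$, and the two sums agree by \eqref{words}. This proves (i).

For (ii) and (iii) we may assume $n\ge1$, and we need the leading part of $\xi_T$. Let $\hat V^j$ be the part of $V^j$ of weight exactly $w_j-1$. Put $\hat V_1:=\sum_j\hat V^j\partial_{z_j}$ and $\hat V_0:=V_0$. The polynomial $\hat V^j$ involves only variables of weight less than $w_j$, so the system
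\begin{align*}
d\hat\xi_t^j=\hat V^j(t,\hat\xi_t)\circ dY_t,\quad\hat\xi_0=0,
\end{align*}
is solved by successive integrations.

Apply \eqref{taylor xi} with $\varphi=z_j$ and $l=w_j$. The coefficients with $|I|<w_j$ vanish. Those with $|I|=w_j$, say $c_I^j$, do not change when $V_1$ is replaced by $\hat V_1$. The corresponding expansion of $\hat\xi^j$ has no remainder, because words in $\hat V_0,\hat V_1$ of weight greater than $w_j$ annihilate $z_j$. Consequently,
\begin{align}\label{leading}
\hat\xi_T^j=\sum_{|I|=w_j}c_I^jJ_I(T),\qquad\xi_T^j=\hat\xi_T^j+O_P(T^{(w_j+1)/2}).
\end{align}
By Brownian scaling, the law of $\zeta_T:=(T^{-w_j/2}\hat\xi_T^j)_{1\le j\le n}$ does not depend on $T$.

\begin{lemma}\label{density}
The law of $\zeta_1$ is absolutely continuous.
\end{lemma}

\begin{proof}
We use the following theorem (\cite{Kusuoka}; \cite[Theorem 3.1]{NNP}). If the components of a random vector lie in a finite sum of Wiener chaoses and its law is not absolutely continuous, then some nonzero polynomial vanishes at this vector almost surely. By \eqref{leading}, it suffices to rule out $Q(\zeta_1)=0$ with $Q\ne0$.

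Given such a $Q$, for large $N$ the expression
\begin{align*}
\tilde Q(\tau,y):=\tau^NQ(\tau^{-w_1}y_1,\dots,\tau^{-w_n}y_n)
\end{align*}
is a nonzero polynomial. We can write $\tilde Q(\tau,y)\tilde Q(-\tau,y)=R(\tau^2,y)$ with a polynomial $R\ne0$. By scaling and continuity, $R$ belongs to the space $\mathcal{J}$ of polynomials which almost surely vanish at $(t,\hat\xi_t)$ for all $t\in[0,1]$.

For any $R\in\mathcal{J}$, the martingale and drift parts in It\^o's formula both vanish. Thus $\hat V_1R$ and $(\hat V_0+\frac12\hat V_1^2)R$ lie in $\mathcal{J}$. So $\mathcal{J}$ is stable under $\hat V_1$, under $\hat V_0$, and under all their commutators.

For $j\ge1$, expand $\Gamma_j$ into words, reverse each word and replace $A_i$ by $V_i$. Up to sign, the result $Z_j$ is the same bracket of $V_0,V_1$. It is therefore a vector field, and it has no $\partial_{z_0}$ component. By \eqref{words},
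\begin{align*}
\Gamma_ju_0=(Z_j\Phi_k)(0)=\sum_{l=1}^nZ_j^l(0)\,\Gamma_lu_0,
\end{align*}
whence $Z_j(0)=\partial_{z_j}$. The field $\hat Z_j$ formed in the same way from $\hat V_0,\hat V_1$ is the part of $Z_j$ that lowers weights by exactly $w_j$. Hence $\hat Z_j(0)=\partial_{z_j}$ as well. Put $\hat Z_0:=\partial_{z_0}$.

Now choose a nonzero $R\in\mathcal{J}$ whose order of vanishing $\nu$ at the origin, in the ordinary sense, is minimal. Since $R(0)=0$, we have $\nu\ge1$. One of the polynomials $\hat Z_jR\in\mathcal{J}$, $0\le j\le n$, then vanishes to order exactly $\nu-1$, a contradiction.
\end{proof}

Since the functions $\Gamma_ju_0$, $1\le j\le n$, are linearly independent, there are points $x^1,\dots,x^n\in\B$ for which the matrix $(\Gamma_ju_0(x^i))$ is invertible. This matrix is the derivative in $y$, at the origin, of
\begin{align*}
\mathbf{f}(t,y):=(\Phi_k(t,y)(x^i))_{i\le n}.
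\end{align*}
So $(t,y)\mapsto(t,\mathbf{f}(t,y))$ has a smooth local inverse. The Taylor polynomial of degree $k$ of its last $n$ components is a polynomial map $\Psi$ with
\begin{align*}
\Psi(t,\mathbf{f}(t,y))=y+O(|(t,y)|^{k+1})
\end{align*}
near the origin. For $\mathbf{u}_T:=(u(T,x^i))_{i\le n}$, part (i) yields
\begin{align*}
\Psi(T,\mathbf{u}_T)=\xi_T+O_P(T^{(k+1)/2}).
\end{align*}
Set $\Lambda_T^j:=T^{-w_j/2}\Psi^j(T,\cdot)$. As $w_j\le k$, relation \eqref{leading} and Lemma \ref{density} show that the hypotheses of Lemma \ref{obstruction} hold with $s=k/2$. Its part (a) is (ii), and its part (b) with $\delta=1/2$ is (iii).

Finally, $n_1\le1$, and an approximation can always be padded with statistics equal to zero. So (i) and (ii) imply \eqref{formula}. \qed

\section{Proof of Theorem \ref{growth}}

Let $n_k^*$ be the supremum of $n_k$ over all smooth models on $\R^d$; it is nondecreasing in $k$. We shall prove that, as $k\to\infty$,
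\begin{align}\label{asymptotics}
\log n_k^*\asymp k^{d/(d+1)}\quad\mbox{for all }d,\qquad\log n_k^*\sim2\pi\sqrt{k/3}\quad\mbox{for }d=1.
\end{align}

We begin with the upper bounds. For $\tau>0$ let
\begin{align*}
\mathcal{Z}_d(\tau):=\prod_{\alpha\in\mathbb{N}_0^d}\big(1-e^{-\tau(|\alpha|+1)}\big)^{-1}.
\end{align*}
Then
\begin{align*}
\log\mathcal{Z}_d(\tau)=\sum_{l\ge1}\frac{e^{-l\tau}}{l(1-e^{-l\tau})^d}\le C\tau^{-d},
\end{align*}
where $C$ depends only on $d$ and can be taken equal to $\pi^2/6$ for $d=1$.

Let $\varphi_1,\dots,\varphi_s$, with $s\le d^2+d+2$, list $h$ and the coefficients of $A_0$. By Leibniz's rule, $\mathfrak{g}_k$ lies in the real span of the operators
\begin{align*}
(\partial^{\alpha_1}\varphi_{i_1})\cdots(\partial^{\alpha_p}\varphi_{i_p})\,\partial^{\beta},\qquad\sum_j(|\alpha_j|+1)\le2k,\quad|\beta|\le k.
\end{align*}
Up to the order of the factors, there are at most $(k+1)^de^{2k\tau}\mathcal{Z}_d(\tau)^s$ of them. The choice $\tau=k^{-1/(d+1)}$ gives $\log n_k^*=O(k^{d/(d+1)})$.

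For $d=1$ we can write $2A_0=\mathcal{D}^2+\varphi$, where $\mathcal{D}=\sqrt a\,\partial+\gamma$ and the functions $\gamma,\varphi$ are smooth. For a function $f$, the commutator $[\mathcal{D},f]$ is the function $\sqrt a\,f'$. Give weight $1$ to $\mathcal{D}$, and weight $j+1$ to the functions $(\sqrt a\,\partial)^jh$ and $(\sqrt a\,\partial)^j\varphi$. Moving every $\mathcal{D}$ to the right preserves the total weight, which is at most $k$ for the terms of an element of $\mathfrak{g}_k$. Hence
\begin{align*}
n_k^*\le(k+1)e^{k\tau}\mathcal{Z}_1(\tau)^2\le(k+1)e^{2\pi\sqrt{k/3}}\quad\mbox{for }\tau=\pi/\sqrt{3k}.
\end{align*}

We turn to the lower bounds. Put $g(x):=\sum_{i=1}^di\,x_i^3$. Fix a closed ball $\B_0\subset\B\cap\{x_1>0\}$ so small that the first Dirichlet eigenvalue of $-\Delta$ on $\B_0$ exceeds $1+\max_{\B}g^2$. Let $f,\phi\in C^{\infty}(\B_0)$ be functions to be chosen later. For small $\epsilon>0$, the problem
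\begin{align*}
\Delta\rho+\big((g+\epsilon f)^2+\epsilon\phi\big)\rho=0\ \mbox{ in }\B_0,\qquad\rho=1\ \mbox{ on }\partial\B_0,
\end{align*}
has a strictly positive solution in $C^{\infty}(\B_0)$, because the potential lies below that eigenvalue. Take a smooth model in which $a$ is the identity and, on $\B_0$,
\begin{align*}
b=\nabla\log\rho,\qquad h=g+\epsilon f,\qquad u_0=\mbox{a positive multiple of }\rho.
\end{align*}
On $\B_0$ we have $2\mathcal{L}^{\star}(\rho v)=\rho\Delta v-v\Delta\rho$ for every smooth $v$. Therefore
\begin{align}\label{pair}
2\rho^{-1}A_0\,\rho=\Delta+\epsilon\phi,\qquad\rho^{-1}A_1\rho=g+\epsilon f.
\end{align}
Let $\mathfrak{g}_k^{\epsilon}$ be the analogue of $\mathfrak{g}_k$ for the pair of operators \eqref{pair} on $\B_0$. Applied to the constant function $1$, this space gives at most $n_k^*$ linearly independent functions.

Let $\mathfrak{G}_k$ be the set of all limits, as $\epsilon\downarrow0$, of families $H_{\epsilon}\in\mathfrak{g}_k^{\epsilon}$ whose coefficients converge in $C^{\infty}(\B_0)$. These are vector spaces, increasing in $k$, and
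\begin{align}\label{filtration}
[\mathfrak{G}_k,\mathfrak{G}_l]\subset\mathfrak{G}_{k+l},\qquad[\Delta,\mathfrak{G}_k]\subset\mathfrak{G}_{k+2}.
\end{align}
Since linear independence is an open condition, $\dim\{H1:H\in\mathfrak{G}_k\}\le n_k^*$. In particular,
\begin{align}\label{S}
\dim\mathcal{S}_k\le n_k^*,\quad\mbox{where }\mathcal{S}_k:=\{\partial_1(H1):H\in\mathfrak{G}_k\}.
\end{align}
The advantage of the limit is that translations and arbitrary functions become available at bounded weight.

\begin{lemma}\label{tools}
There is an integer $\kappa$, depending only on $d$, with the following property. For any $\psi\in C^{\infty}(\B_0)$ one can choose $f,\phi$ so that $\mathfrak{G}_{\kappa}$ contains
\begin{align*}
\partial_1,\dots,\partial_d,\quad x_1,\quad\partial_1^2,\quad\psi.
\end{align*}
If $d=1$, two functions $\psi,\tilde\psi$ can be prescribed simultaneously.
\end{lemma}

\begin{proof}
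All the operations below have weight bounded in terms of $d$, so it suffices to place the operators in $\mathfrak{G}:=\bigcup_k\mathfrak{G}_k$. Clearly $g\in\mathfrak{G}$.

In one variable, $\ad_{\partial^2}^2x^3=24\,\mathsf{a}$, where $\mathsf{a}:=x\partial^2+\partial$, and $\ad_{\partial^2}^3x^3=48\,\partial^3$. On monomials we have $\mathsf{a}x^l=l^2x^{l-1}$ and
\begin{align*}
[\mathsf{a},x^3]x^l&=(6l+9)x^{l+2},&[\partial^3,[\mathsf{a},x^3]]x^l&=(54l^3+36l)x^{l-1},\\
[\partial^3,x^3]x^l&=(9l^2+9l+6)x^l,&[\mathsf{a},[\partial^3,x^3]]x^l&=18l^3x^{l-1}.
\end{align*}
Hence
\begin{align*}
[\partial^3,[\mathsf{a},x^3]]-3[\mathsf{a},[\partial^3,x^3]]=36\,\partial.
\end{align*}
Operators in different variables commute, so the same brackets of $\Delta$ and $g$ show that $P:=\sum_ii^3\partial_i\in\mathfrak{G}$. Next,
\begin{align*}
Q:=[\Delta,[P,g]]=\sum_ii^4(12x_i\partial_i+6)\in\mathfrak{G},\qquad[\partial_i,Q]=12i^4\partial_i.
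\end{align*}
Commuting $P$ with $Q$ up to $d-1$ times and inverting a Vandermonde matrix, we get $\partial_1,\dots,\partial_d\in\mathfrak{G}$. Commutators of $\partial_1$ with $g$ then give $x_1^2$ and $x_1$, and $\ad_{\Delta}^2x_1^2=8\partial_1^2$.

Since $\ad_{\Delta}^4g=0$, the space $\mathfrak{G}_9$ contains
\begin{align*}
H:=\lim_{\epsilon\downarrow0}\frac1{\epsilon}\ad_{\Delta+\epsilon\phi}^4(g+\epsilon f)=\ad_{\Delta}^4f+M,\qquad M:=\sum_{j=1}^3\ad_{\Delta}^{3-j}[\phi,\ad_{\Delta}^jg].
\end{align*}
The operator $M$ has order at most two. The operator $\ad_{\Delta}^4f$ has order at most four, and its coefficient of $\partial_1^4$ is the function $16\,\partial_1^4f$. Thus $\ad_{x_1}^4H$ is multiplication by $384\,\partial_1^4f$. We choose $f$ with $\partial_1^4f=\psi$, and obtain $\psi\in\mathfrak{G}$.

Now let $d=1$. Then
\begin{align*}
\ad_{\partial}^4M=\ad_{\partial}^4H-\ad_{\Delta}^4\psi\in\mathfrak{G}.
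\end{align*}
Applying $\frac12\ad_x^2$, we see that $\mathfrak{G}$ contains the coefficient of $\partial^2$ in this operator. The leading term of $\ad_{\Delta}^jg$ is $2^jg^{(j)}\partial^j$, so this coefficient is
\begin{align*}
-8\sum_{j=1}^3j\big(\phi'g^{(j)}\big)^{(7-j)}.
\end{align*}
This is a linear differential expression of order seven in $\phi$, and its leading coefficient $-24x^2$ does not vanish on the interval $\B_0$. We can therefore choose $\phi$ so that it equals $\tilde\psi$.
\end{proof}

The next lemma obtains products from commutators, again at bounded cost.

\begin{lemma}\label{rules}
Let $\psi$ be a function prescribed in Lemma \ref{tools}, and let $\chi$ be the function $\partial_1\psi$. Then $1\in\mathcal{S}_{\kappa}$, and for every $v\in\mathcal{S}_l$,
\begin{align*}
\partial_iv\in\mathcal{S}_{l+\kappa},\qquad\Delta v\in\mathcal{S}_{l+2},\qquad\partial_1^2(\chi v)\in\mathcal{S}_{l+4\kappa}.
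\end{align*}
\end{lemma}

\begin{proof}
The first claim follows from $x_1\in\mathfrak{G}_{\kappa}$. Let $v=\partial_1(H1)$ with $H\in\mathfrak{G}_l$. The next two claims follow from \eqref{filtration}, since $[\partial_i,H]1=\partial_i(H1)$ and $[\Delta,H]1=\Delta(H1)$.

For the last one, write $H':=[\partial_1,H]\in\mathfrak{G}_{l+\kappa}$. The identities
\begin{align*}
2\,\partial_1\circ H'=[\partial_1^2,H]+H'',\qquad2\,H'\circ\partial_1=[\partial_1^2,H]-H''
\end{align*}
show that both compositions lie in $\mathfrak{G}_{l+2\kappa}$. With $\psi$ in place of $H$, we get $\chi\in\mathfrak{G}_{2\kappa}$ and $\partial_1\circ\chi\in\mathfrak{G}_{3\kappa}$. Hence
\begin{align*}
(\chi H')'=[\partial_1\circ\chi,H']-[\chi,H'\circ\partial_1]\in\mathfrak{G}_{l+4\kappa}.
\end{align*}
As $H'1=v$, this operator maps $1$ to $\partial_1(\chi v)$. One more derivative gives the claim.
\end{proof}

Let each of $\chi_1,\dots,\chi_p$ be the $x_1$-derivative of a prescribed function, and let $\alpha_1,\dots,\alpha_p$ be multi-indices with $\sum_j|\alpha_j|\le D$. By Lemma \ref{rules}, the function
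\begin{align}\label{nested}
\partial^{\alpha_p}\partial_1^2\Big(\chi_p\cdots\partial^{\alpha_2}\partial_1^2\big(\chi_2\,\partial^{\alpha_1}\partial_1^2\chi_1\big)\cdots\Big)
\end{align}
belongs to $\mathcal{S}_k$, where
\begin{align}\label{cost}
k=\kappa(1+4p+D)\ \mbox{ for any }d,\qquad\mbox{or}\qquad k=D+\kappa(1+5p)\ \mbox{ if }d=1.
\end{align}
For the second value we take derivatives in pairs, using $\Delta=\partial^2$, so that at most one single derivative is needed for each $j$.

To count independent functions, we encode products of derivatives by polynomials. For a polynomial $R$ in $\eta_1,\dots,\eta_p\in\R^d$, let $R[\chi]$ be obtained by replacing each monomial $\eta_1^{\beta_1}\cdots\eta_p^{\beta_p}$ with $\prod_j\partial^{\beta_j}\chi_j$. Put $\theta_j:=\eta_1+\dots+\eta_j$, and let $\Pi$ be the product of the first coordinates of $\theta_1,\dots,\theta_p$. By Leibniz's rule, \eqref{nested} equals $(\Pi^2\theta_1^{\alpha_1}\cdots\theta_p^{\alpha_p})[\chi]$. The $\theta_j$ form a system of linear coordinates, so
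\begin{align}\label{all}
(\Pi^2P)[\chi]\in\mathcal{S}_k\quad\mbox{for every polynomial }P\mbox{ of degree at most }D.
\end{align}

Let $\Sigma$ be the group of permutations of $\{1,\dots,p\}$ that respect the assignment of prescribed functions to indices. Regard $R[\chi]$ as a polynomial in the derivatives of these functions, treated as independent variables. It is zero precisely when the coefficients of $R$ sum to zero on each $\Sigma$-orbit of monomials, that is, when $\sum_{\varsigma\in\Sigma}\varsigma R=0$. If $P\ne0$ is $\Sigma$-invariant, then
\begin{align*}
\sum_{\varsigma\in\Sigma}\varsigma(\Pi^2P)=P\sum_{\varsigma\in\Sigma}(\varsigma\Pi)^2\ne0.
\end{align*}
So a basis $P_1,\dots,P_N$ of the invariant polynomials of degree at most $D$ yields linearly independent polynomials $(\Pi^2P_i)[\chi]$. There are then $N$ finite jets at which the matrix of their values is invertible. Choose the prescribed functions so that their $x_1$-derivatives have these jets at $N$ distinct interior points of $\B_0$. This is allowed because $\B_0$ and $\kappa$ do not depend on the prescribed functions. From \eqref{S} and \eqref{all} we conclude that, with $k$ as in \eqref{cost},
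\begin{align}\label{invariants}
n_k^*\ge\dim\{P:P\mbox{ is $\Sigma$-invariant and }\deg P\le D\}.
\end{align}

For general $d$ we use one prescribed function, with $p=L^d$ and $D=dL^{d+1}$ for an integer $L$. Distinct multisets of $p$ multi-indices from $\{0,\dots,L-1\}^d$ give independent invariant polynomials of degree at most $D$. There are $\binom{2p-1}{p}\ge2^{p-1}$ such multisets, while $k=O(L^{d+1})$. This proves the first relation in \eqref{asymptotics}.

For $d=1$ we use two prescribed functions, each $\ell:=\lceil L^{2/3}\rceil$ times, and take $D=2L$. Then $k=2L+O(L^{2/3})$. The right side of \eqref{invariants} is at least $\mathsf{p}_{\ell}(L)^2$, where $\mathsf{p}_{\ell}(L)$ counts the partitions of the integers $0,\dots,L$ into at most $\ell$ parts, or equivalently into parts of size at most $\ell$. A partition of $L$ has at most $L^{1/3}$ parts larger than $\ell$. So the number $\mathsf{p}(L)$ of all partitions of $L$ satisfies
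\begin{align*}
\mathsf{p}(L)\le(L+1)^{L^{1/3}}\mathsf{p}_{\ell}(L).
\end{align*}
The Hardy-Ramanujan formula $\log\mathsf{p}(L)\sim\pi\sqrt{2L/3}$, see \cite{HR}, now gives
\begin{align*}
\log n_k^*\ge(2+o(1))\,\pi\sqrt{2L/3}=(1+o(1))\,2\pi\sqrt{k/3}.
\end{align*}
Monotonicity extends this to all large $k$, and \eqref{asymptotics} is proved.

It remains to pass to generic models. The smooth models form a convex set, which is relatively open in a closed subset of a Fr\'echet space and is therefore a Baire space. Fix $k$. The finite supremum $n_k^*$ is attained by some model. Choose $n_k^*$ brackets $\Gamma_j$ of weight at most $k$ containing $A_1$, and as many points $x^i\in\B$, such that $\det(\Gamma_ju_0(x^i))\ne0$ for this model. The determinant depends continuously on the model and is a polynomial along each segment of models. So it is nonzero on a dense open set, on which $n_k=n_k^*$. Intersecting over $k$, we obtain a dense $G_{\delta}$ set of models with $n_k=n_k^*$ for every $k$.

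For any smooth model with $r(m)<\infty$, formula \eqref{formula} gives $m<n^*_{2r(m)}$. For a model in the $G_{\delta}$ set, Theorem \ref{exact}(iii) gives $\bar r(m)\le(k+1)/2$ whenever $n_k^*>(k+1)m$. Together with \eqref{asymptotics}, these two statements yield the two inequalities of the theorem. For $d=1$, both thresholds are asymptotic to the solution $r$ of $\log m=2\pi\sqrt{2r/3}$, which is $\frac{3}{8\pi^2}\log^2m$. \qed

\end{document}
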